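# GENERALIZED DIFFERENTIATION OF PROBABILITY FUNCTIONS OF NONCONVEX INFINITE SYSTEMS UNDER A JOINT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subdifferential formulae for the probability that infinitely many random inequalities hold are known when the inequalities are convex in the random vector and the set of favorable outcomes moves in a locally Lipschitzian way. We prove formulae that need neither property. The system is an arbitrary family of locally Lipschitz inequalities, the decision lies in a separable Banach space, and the random vector has a continuous positive density on $\mathbb R^m$. The remaining assumption is a Mangasarian–Fromovitz condition in the decision and the outcome jointly, with a condition at infinity along one direction. Under it, the existence of one Clarke subgradient forces the set of favorable outcomes to have locally finite perimeter. Every subgradient is then the sum of an integral over the reduced boundary, an element of a cone generated by the degenerate outcomes, and a tail term, which vanishes when the sets are uniformly bounded. The assumption holds automatically for uniformly locally Lipschitz systems whose common right-hand side is a decision variable. Every compact set of positive volume and finite perimeter occurs in an example where the formulae are equalities.

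**Key words.** probability functions, chance constraints, infinite systems, generalized differentiation, sets of finite perimeter

**AMS subject classifications.** 90C15, 49J52, 49Q15

## 1. Introduction.

Let $X$ be a Banach space of decisions, $\xi$ a random vector in $\mathbb R^m$, and $g_t:X\times\mathbb R^m\to\mathbb R$, $t\in T$, a family of functions. Together with a level $p\in[0,1]$, these data define the probability constraint

$$\varphi(x):=\mathbb P\big(g_t(x,\xi)\le0\ \ \forall t\in T\big)\ge p. \tag{1.1}$$

Thus $\varphi(x)$ is the probability of the set of favorable outcomes $M(x):=\{z: g_t(x,z)\le 0\ \forall t\in T\}$. The set $T$ is infinite when a requirement is imposed at all times, at all points of a domain, or for all values of a parameter without a known distribution. Optimality conditions for such models call for the subgradients of $\varphi$ and $-\varphi$.

For arbitrary $T$, the reference result is due to van Ackooij and Pérez-Aros [5, Theorem 3.9], who build on [3, 15]. They take $X$ separable and reflexive, $\xi$ centered elliptical with a continuous generator, and $g_t$ continuously differentiable and convex in $z$. At the point $\bar x$ they make four hypotheses:

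1. $\sup_t g_t$ is finite, and negative at $z=0$, for $x$ near $\bar x$;
2. its zero set is closed;
3. an outer estimate of the subdifferential of the radial function of $M(x)$ is locally bounded;
4. $M(\bar x)$ is bounded, or a cone $C_l$ of directions of moderate growth has interior points.

With $e(x,v)$ the probability along the ray of direction $v$, and $\mu_\zeta$ the uniform law on the sphere, they obtain

$$\partial^{\mathsf M}\varphi(\bar x)\subseteq \mathrm{cl}^*\Big\{\int\partial_x^{\mathsf M}e(\bar x,v)\,d\mu_\zeta(v)-C_l^*\Big\},\qquad \partial^\infty\varphi(\bar x)\subseteq -C_l^*, \tag{1.2}$$

and the convexified estimate for Clarke's subdifferential. In this theorem, a failure of Lipschitz continuity can come only from infinity.

Later work has treated decision-dependent index sets [4], particular nonconvex structures [6, 8], and more general densities and convex-valued mappings [7, 9]. Exact Clarke formulae are known for convex systems arising in optimal control [2, 13, 14], and Lipschitz continuity of the gradient is studied in [1]. To our knowledge, the formulae in these papers are obtained under hypotheses that make $\varphi$ locally Lipschitz. The classical gradient formulae [20, 22, 24] allow nonconvex constraints, but finitely many, and nondegenerate with respect to $z$. Without convexity such nondegeneracy is a serious restriction. It fails whenever a hole or a component of $M(x)$ appears, and $\varphi$ may then have an infinite slope or a jump.

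Our results are the following. In all but the third, $X$ is any separable Banach space, the $g_t$ are locally Lipschitz, and $\xi$ has a continuous positive density.

- Theorem 3.5 estimates the limiting, Clarke, and singular subdifferentials of $\pm\varphi$. Convexity, ellipticity, and hypotheses 1–4 are replaced by a joint qualification condition (Q), which allows $\varphi$ to be discontinuous. No regularity of the boundary of $M(\bar x)$ is assumed: locally finite perimeter follows from the existence of a subgradient.
- Condition (Q) holds at every point for uniformly locally Lipschitz systems with a variable common right-hand side (Corollary 3.8). It also holds in the convex setting of [5] with positive density, without hypothesis 4 (Proposition 3.10).
- In that convex setting, Theorem 4.1 gives a version of (1.2) without hypothesis 4 for every continuous generator, positive or not.
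- Every compact set of positive volume and finite perimeter is the set $M(\bar x)$ of a system on $X=\mathbb R^2$ for which our estimates are equalities (Theorem 4.2). Condition (Q) cannot be dropped (Example 4.3).
- When the sets $M(x)$ are uniformly bounded near $\bar x$, a multiplier rule for (1.1) holds with no qualification condition (Theorem 4.4).

We do not claim to contain the later results cited above. Some of them allow densities that vanish or jump, and their conclusions include Lipschitz continuity, which is false in our generality.

The proof moves probability mass from $M(x)$ into $M(x+\tau h)$ along a vector field. This idea goes back to Marti [20] and Uryas'ev [24], whose fields solve an equation. Ours satisfy inequalities, a variant of Rockafellar's hypertangency [23], and the formulae follow by dualizing these inequalities. See [17] for a related transport theorem for differential inclusions. For $g(s,z)=\operatorname{dist}(z,E)-s$, our perimeter statement reflects the classical bound of perimeter by outer Minkowski content (see [10]). The splitting into an integral and a cone has a well-known counterpart for convex integral functionals [16].

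Section 2 collects notation and tools. Section 3 proves the general formulae and gives concrete conditions for (Q). Section 4 contains the radial formulae, the sharpness results, and the multiplier rule.

## 2. Preliminaries.

### 2.1. Notation and standing assumptions.

Throughout, $X$ is a separable Banach space, $T$ is any nonempty set, and each $g_t$ is locally Lipschitz. The density $f$ of $\xi$ is continuous and, except in Theorem 4.1, positive on $\mathbb R^m$. We fix $\bar x\in X$ and set

$$G:=\{(x,z):z\in M(x)\},\qquad \bar M:=M(\bar x),\qquad \varphi_\psi(x):=\int_{M(x)}\psi f\,dz$$

for bounded Borel functions $\psi\ge0$. The set $G$ is closed, and $\varphi_1=\varphi$.

The Euclidean norm is $|\cdot|$, and $\|(a,b)\|:=\|a\|+|b|$ on $X^*\times\mathbb R^m$. The dual unit ball $\mathbb B^*$ is compact and metrizable in the weak* topology. We write $C^*$ for the negative polar of a cone $C$, $\overline{\rm co}$ for the weak* closed convex hull, $\mathcal H^{m-1}$ for Hausdorff measure, and $u^\pm:=\max\{\pm u,0\}$.

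Fix a nonincreasing $C^1$ function $\vartheta$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and has $|\vartheta'|\le2$. Put $\chi_r(z):=\vartheta(|z|/r)$.

The integral of a set-valued map into $X^*$ against a measure is the set of weak* integrals of its weak* measurable, almost everywhere defined selections with integrable norm. Scalar weights are regarded as part of the measure.

A vector $d$ is Clarke tangent to a set $S$ at $s\in S$ if, for all $s_k\to s$ in $S$ and $\tau_k\downarrow0$, there are $d_k\to d$ with $s_k+\tau_kd_k\in S$ for large $k$. Clarke normals form the polar cone. For any $u:X\to\mathbb R$, the sets $\partial^{\mathsf C}u(\bar x)$ and $\partial^{\mathsf C,\infty}u(\bar x)$ consist of those $x^*$ for which $(x^*,-1)$, respectively $(x^*,0)$, is a Clarke normal to the epigraph at $(\bar x,u(\bar x))$. They contain the limiting subdifferential $\partial^{\mathsf M}u(\bar x)$ and the singular subdifferential $\partial^\infty u(\bar x)$, because limiting normals to any set are Clarke normals [21, Proposition 2.45]. It therefore suffices to estimate

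$$\Sigma_1:=\partial^{\mathsf C}(-\varphi)(\bar x)\cup\big(-\partial^{\mathsf C}\varphi(\bar x)\big),\qquad \Sigma_0:=\partial^{\mathsf C,\infty}(-\varphi)(\bar x)\cup\big(-\partial^{\mathsf C,\infty}\varphi(\bar x)\big). \tag{2.1}$$

### 2.2. Tools from variational analysis and measure theory.

We use four classical facts.

**(F1)** *Multipliers* [18, section 8.3]. Let $S$ be a compact metric space, $\Theta$ a real convex function on a convex set $\Omega$, and $\Lambda:\Omega\to C(S)$ affine. Suppose that $\Lambda(\omega_0)<0$ on $S$ for some $\omega_0$, and that $\Theta\ge0$ wherever $\Lambda\le0$. Then there is a finite Borel measure $\lambda\ge0$ on $S$ with $\Theta+\int\Lambda\,d\lambda\ge0$ on $\Omega$.

**(F2)** *Convex sum rule.* Let $p_1:X\to\mathbb R$ be continuous and sublinear, and let $p_2:X\to[0,\infty]$ be sublinear with $p_2(0)=0$. Every $x^*\in X^*$ with $x^*\le p_1+p_2$ can be written $x_1^*+x_2^*$ with $x_i^*\in X^*$ and $x_i^*\le p_i$.

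**(F3)** *Finite perimeter* [19, Chapter 12 and Theorem 15.9]. A Borel set $E$ has locally finite perimeter if, for every ball, $\int_E\operatorname{div}q\,dz$ is bounded over the $C^1$ fields supported in that ball with $|q|\le1$. Its reduced boundary $\mathcal FE\subseteq\operatorname{bd}E$ then has locally finite $\mathcal H^{m-1}$ measure and carries an outer unit normal $\nu$ such that

$$\int_E\operatorname{div}q\,dz=\int_{\mathcal FE}\langle q,\nu\rangle\,d\mathcal H^{m-1}\qquad\forall q\in C_c^1(\mathbb R^m;\mathbb R^m).$$

**(F4)** *Disintegration* [11, Theorem 5.3.1]. Let $\lambda$ be a finite Borel measure on a compact metric space, and $\sigma$ its image under a continuous map $\pi$ into $\mathbb R^m$. Then $\lambda=\int\lambda_z\,d\sigma(z)$ for a Borel family of probability measures, with $\lambda_z$ carried by $\pi^{-1}(z)$ for $\sigma$-a.e. $z$.

**Lemma 2.1.** *If $u\ge0$ is integrable, then $x\mapsto\int_{M(x)}u\,dz$ is upper semicontinuous (u.s.c.). If $x_k\to y$ and $\varphi(x_k)\to\varphi(y)$, then $\int_{M(x_k)}u\,dz\to\int_{M(y)}u\,dz$ for every continuous $u$ with compact support.*

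*Proof.* Let $x_k\to y$. Since $G$ is closed, the indicator of $M(x_k)\setminus M(y)$ tends to zero pointwise. Dominated convergence gives the first claim. If also $\varphi(x_k)\to\varphi(y)$, then

$$\int_{M(y)\setminus M(x_k)}f\,dz=\varphi(y)-\varphi(x_k)+\int_{M(x_k)\setminus M(y)}f\,dz\to0.$$

The second claim follows because $u/f$ is bounded. ∎

We measure the rate at which probability is lost in a direction $h$ by

$$\Delta_\psi(y;h):=\limsup_{x\to y,\ \varphi(x)\to\varphi(y),\ \tau\downarrow0}\frac{\varphi_\psi(x)-\varphi_\psi(x+\tau h)}{\tau}. \tag{2.2}$$

Here and below, $x=y$ is allowed in upper limits. Finite upper bounds for $\Delta_\psi$ and $\Delta_{\psi'}$ add up to one for $\Delta_{\psi+\psi'}$. The next lemma is proved in the appendix, without using positivity of $f$.

**Lemma 2.2.** *Let $\alpha\in\{0,1\}$, $x^*\in\Sigma_\alpha$, and $\beta\in\mathbb R$. If $\Delta_1(\bar x;h)\le\beta$, then $\langle x^*,h\rangle\le\alpha\beta$.*

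### 2.3. Admissible velocities and limiting normals.

**Definition 2.3.** *The set $W(x,z;h)$ of admissible velocities consists of those $w\in\mathbb R^m$ for which there is $\varepsilon>0$ such that*

$$(x'+\tau h,\,z'+\tau w')\in G$$

*whenever $(x',z')\in G$, $\|x'-x\|<\varepsilon$, $|z'-z|<\varepsilon$, $|w'-w|<\varepsilon$, and $0<\tau<\varepsilon$.*

This set is open, and it equals $\mathbb R^m$ if $(x,z)\notin G$. The relation $w\in W(x,z;h)$ is preserved under positive scaling of $(h,w)$. Performing two moves in succession shows that it is also preserved under addition.

**Lemma 2.4.** *Suppose that there are neighborhoods $O$ of $(x,z)$ and $V$ of $w$ such that $\langle a,h\rangle+\langle b,w'\rangle<0$ whenever $t\in T$, $(x',z')\in O$, $g_t(x',z')=0$, $(a,b)\in\partial^{\mathsf C}g_t(x',z')$, and $w'\in V$. Then $w\in W(x,z;h)$.*

*Proof.* Choose $\varepsilon$ so small that the segments in Definition 2.3 lie in $O$ and the vectors $w'$ lie in $V$. Suppose that $s\mapsto g_t(x'+sh,z'+sw')$ is nonpositive at $0$ and positive at $\tau$. At its last zero in $[0,\tau]$, Clarke's directional derivative of $g_t$ along $(h,w')$ is nonnegative. That derivative is the maximum of $\langle a,h\rangle+\langle b,w'\rangle$ over the subdifferential [12, Proposition 2.1.2], which contradicts the hypothesis. ∎

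Let $\mathcal N$ be the set of triples $(z,a,b)\in\bar M\times X^*\times\mathbb R^m$ for which there are $t_k\in T$ and $(x_k,z_k)\to(\bar x,z)$ with

$$g_{t_k}(x_k,z_k)=0,\qquad (a_k,b_k)\in\partial^{\mathsf C}g_{t_k}(x_k,z_k),\qquad \frac{(a_k,b_k)}{\|(a_k,b_k)\|}\xrightarrow{w^*}(a,b), \tag{2.3}$$

where $0/0:=0$. We write $\mathcal N(z)$ for the fiber over $z$, and $\mathcal N_r$ for the part of $\mathcal N$ where $|z|\le2r$.

**Lemma 2.5.** *The set $\mathcal N_r$ is compact and metrizable when $X^*$ carries the weak\* topology. If $\langle a,h\rangle+\langle b,w\rangle<0$ for all $(a,b)\in\mathcal N(z)$, then $w\in W(\bar x,z;h)$.*

*Proof.* The set $\mathcal N_r$ lies in a compact metrizable product of balls, and it is closed by a diagonal argument. For the second claim we may assume $z\in\bar M$. If the hypothesis of Lemma 2.4 failed, there would be zeros $(x_k,z_k)\to(\bar x,z)$ of functions $g_{t_k}$, subgradients $(a_k,b_k)$ at these zeros, and $w_k\to w$ with $\langle a_k,h\rangle+\langle b_k,w_k\rangle\ge0$. After normalization, a subsequence would converge to some $(a,b)\in\mathcal N(z)$ with $\langle a,h\rangle+\langle b,w\rangle\ge0$. ∎

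Our formulae involve the convex sets

$$A^\infty(z):=\{a:(a,0)\in\overline{\rm co}\,\mathcal N(z)\},\qquad A(z):=\{a:(a,\nu(z))\in\mathbb R_+\overline{\rm co}\,\mathcal N(z)\}. \tag{2.4}$$

The second is defined for $z\in\mathcal F\bar M$ when $\bar M$ has locally finite perimeter. We call $z$ *degenerate* if $A^\infty(z)\neq\emptyset$. Finally, $K$ denotes the smallest weak* closed convex cone containing $0$ and all the sets $A^\infty(z)$.

*Remark 2.6.* The proof of Theorem 3.5 uses $\mathcal N$ only through Lemma 2.5. Hence $\mathcal N$ may be computed from any family that describes $G$, and is locally Lipschitz, on a neighborhood of $\{\bar x\}\times\mathbb R^m$.

## 3. A description of the subdifferentials through the constraint data.

### 3.1. A transport inequality.

Since $f$ is only continuous, we prescribe the flux, that is, density times velocity. We begin with a constant flux.

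**Lemma 3.1.** *Let $q_0\in\mathbb R^m$ satisfy $q_0/f(z_0)\in W(y,z_0;h)$. Then $z_0$ has an open neighborhood $V$ such that*

$$\Delta_\psi(y;h)\le-\int_{M(y)}\langle\nabla\psi,q_0\rangle\,dz\qquad\text{for all }\psi\in C_c^1(V),\ \psi\ge0.$$

*Proof.* Take $\varepsilon$ from Definition 2.3. Let $B$ be a closed ball about $z_0$, of radius less than $\varepsilon$, on which $|q_0/f-q_0/f(z_0)|<\varepsilon$. Let $V$ be its interior, and let $\tilde f$ be the composition of $f$ with the projection onto $B$. Then $\tilde f$ is uniformly continuous and takes its values in the compact set $f(B)\subset(0,\infty)$. Define a continuous map $\Psi_\tau$ by

$$\Psi_\tau(z):=z+s_\tau(z)q_0,\qquad\text{where}\quad\int_0^{s_\tau(z)}\tilde f(z+sq_0)\,ds=\tau.$$

This map preserves the measure $\tilde f\,dz$. Indeed, it is the identity if $q_0=0$. Otherwise, on each line $z_1+\mathbb Rq_0$ it is the translation by $\tau$ in the coordinate $\int_0^s\tilde f(z_1+s'q_0)\,ds'$, and Fubini's theorem applies.

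By the mean value theorem, $s_\tau(z)=\tau/\tilde f(z')$ for some $z'$ between $z$ and $\Psi_\tau(z)$. This has two consequences. First, for $\|x-y\|<\varepsilon$ and $\tau<\varepsilon$, the map $\Psi_\tau$ sends $M(x)\cap B$ into $M(x+\tau h)$. Second, $s_\tau/\tau\to1/f$ uniformly on $B$. Since $\psi f=\psi\tilde f$, we obtain

$$\begin{aligned}\varphi_\psi(x+\tau h)&=\int\big(\psi\mathbf 1_{M(x+\tau h)}\big)(\Psi_\tau(z))\,\tilde f(z)\,dz\ \ge\int_{M(x)\cap B}\psi(\Psi_\tau(z))f(z)\,dz\\&=\varphi_\psi(x)+\tau\int_{M(x)}\langle\nabla\psi,q_0\rangle\,dz+o(\tau),\end{aligned}$$

with a remainder that is uniform in $x$. The second part of Lemma 2.1 completes the proof. ∎

**Proposition 3.2.** *Let $\psi\in C^1_c(\mathbb R^m)$ be nonnegative and let $q\in C^1(\mathbb R^m;\mathbb R^m)$. If $q(z)/f(z)\in W(y,z;h)$ for all $z\in\operatorname{supp}\psi$, then*

$$\Delta_\psi(y;h)\le-\int_{M(y)}\operatorname{div}(\psi q)\,dz. \tag{3.1}$$

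*Proof.* Fix $z_0\in\operatorname{supp}\psi$. The open set $f(z_0)W(y,z_0;h)$ contains the vertices $q_0,\dots,q_m$ of a simplex that has $q(z_0)$ in its interior. Write $q=\sum_j\beta_jq_j$ in barycentric coordinates. The functions $\beta_j$ are of class $C^1$ and sum to one.

Choose a neighborhood $V$ of $z_0$ on which all $\beta_j$ are positive and for which Lemma 3.1 holds with every $q_j$. For nonnegative $\psi'\in C^1_c(V)$,

$$\Delta_{\psi'}(y;h)\le-\sum_j\int_{M(y)}\langle\nabla(\beta_j\psi'),q_j\rangle\,dz=-\int_{M(y)}\operatorname{div}(\psi'q)\,dz.$$

A partition of unity writes $\psi$ as a finite sum of such functions $\psi'$. ∎

### 3.2. Barriers at infinity.

Large outcomes can destroy Lipschitz continuity even for one smooth convex inequality [15, Example 1]. We control them by fluxes that carry no mass to infinity.

**Definition 3.3.** *A barrier for $h\in X$ beyond the radius $r$ is a family $q=(q_x)_{x\in U}$ of $C^1$ fields on $\mathbb R^m$, indexed by a neighborhood $U$ of $\bar x$, such that*

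- (B1) *$q_x(z)/f(z)\in W(x,z;h)$ for all $x\in U$ and $|z|\ge r$;*
- (B2) *$\sup_{x\in U}|q_x|$ is locally bounded, and $\sup_{x\in U}\int(\operatorname{div}q_x)^-dz<\infty$;*
- (B3) *$\sup_{x\in U}R^{-1}\int_{R\le|z|\le2R}\langle q_x,z/|z|\rangle^+dz\to0$ as $R\to\infty$.*

*By convention, the zero field is a barrier for $h=0$. The cost of a barrier is the finite number*

$$c_r(q):=\limsup_{x\to\bar x}\int_{M(x)}\big[\operatorname{div}((1-\chi_r)q_x)\big]^-dz.$$

Condition (B1) can be checked on the data through Lemma 2.4. Let $\Gamma_r$ be the set of directions that have a barrier beyond $r$, and let $\kappa_r(h)$ be the infimum of the corresponding costs. Barriers can be added and scaled. Hence $\Gamma_r$ is a convex cone containing $0$, and $\kappa_r:\Gamma_r\to[0,\infty)$ is sublinear with $\kappa_r(0)=0$. The cones $\Gamma_r$ increase with $r$. We define the *tail set*

$$D_r:=\{x^*\in X^*:\langle x^*,h\rangle\le\kappa_r(h)\ \ \forall h\in\Gamma_r\}.$$

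**Proposition 3.4.** *For every $h\in\Gamma_r$ we have $\Delta_{1-\chi_r}(\bar x;h)\le\kappa_r(h)$.*

*Proof.* We may assume $h\ne0$. Fix a barrier $q$ and $\varepsilon>0$. Let $U'\subseteq U$ be an open ball about $\bar x$ on which the integral defining the cost is at most $c_r(q)+\varepsilon$. For $R\ge2r$ put $\psi_R:=\chi_R(1-\chi_r)$. Then

$$\operatorname{div}(\psi_Rq_y)=\chi_R\operatorname{div}((1-\chi_r)q_y)+\langle\nabla\chi_R,q_y\rangle .$$

By (B3), for large $R$ the negative part of the last term has integral at most $\varepsilon$, for all $y\in U$. Proposition 3.2 gives $\Delta_{\psi_R}(y;h)\le c_r(q)+2\varepsilon$ for all $y\in U'$.

Let $x$ and $x+\tau h$ lie in $U'$. The function $s\mapsto\varphi_{\psi_R}(x+sh)+(c_r(q)+3\varepsilon)s$ is u.s.c. on $[0,\tau]$, and its lower right Dini derivative is positive on $[0,\tau)$. It therefore attains its maximum at $\tau$, so that

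$$\varphi_{\psi_R}(x)-\varphi_{\psi_R}(x+\tau h)\le(c_r(q)+3\varepsilon)\tau.$$

Letting $R\to\infty$ gives the same bound for $\varphi_{1-\chi_r}$. Since $q$ and $\varepsilon$ were arbitrary, the claim follows. ∎

### 3.3. Subdifferentials of the probability function: General formulae.

Our qualification condition reads as follows.

**(Q)** *There are $r_0>0$ and $h_0\in\Gamma_{r_0}$ such that $\langle a,h_0\rangle<0$ for all $z\in\bar M$ and $a\in A^\infty(z)$.*

If no outcome is degenerate, then (Q) holds with $h_0=0$, and $K=\{0\}$.

**Theorem 3.5.** *Let $X$ be a separable Banach space, $\{g_t\}_{t\in T}$ an arbitrary family of locally Lipschitz functions, and $\xi$ a random vector with a continuous positive density $f$. Assume (Q) at $\bar x$. Then, for every $r\ge r_0$, the singular subgradients in (2.1) satisfy*

$$\Sigma_0\subseteq K+\Gamma_r^*. \tag{3.2a}$$

*If $\varphi$ or $-\varphi$ has a Clarke subgradient at $\bar x$, then $\bar M$ has locally finite perimeter and, for every $r\ge r_0$,*

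$$\Sigma_1\subseteq\int_{\mathcal F\bar M}\chi_r(z)f(z)A(z)\,d\mathcal H^{m-1}(z)+K+D_r. \tag{3.2b}$$

*In particular, (3.2a) bounds $\partial^\infty(-\varphi)(\bar x)$ and $-\partial^\infty\varphi(\bar x)$, and (3.2b) bounds $\partial^{\mathsf M}(-\varphi)(\bar x)$ and $-\partial^{\mathsf M}\varphi(\bar x)$.*

*When $\Sigma_1\neq\emptyset$, put $I:=\int_{\mathcal F\bar M}fA\,d\mathcal H^{m-1}$. The cutoff can be removed in two cases.*

(i) *If the sets $M(x)$ lie in a fixed ball for $x$ near $\bar x$, then $\Gamma_r=X$ for large $r$, and*

$$\Sigma_0\subseteq K,\qquad\Sigma_1\subseteq I+K. \tag{3.3}$$

(ii) *Let $C$ be a convex cone such that, for large $r$, $C\subseteq\Gamma_r$ and $\kappa_r\le\varepsilon_r\|\cdot\|$ on $C$, where $\varepsilon_r\to0$. If $I\neq\emptyset$, then $\Sigma_1$ lies in the norm closure of $I+K+C^*$.*

*Proof.* Fix $r\ge r_0$, $\alpha\in\{0,1\}$, and $x^*\in\Sigma_\alpha$. For $h\in X$ and $q\in C^1(\mathbb R^m;\mathbb R^m)$, define $\Lambda(h,q)\in C(\mathcal N_r)$ by

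$$\Lambda(h,q)(z,a,b):=\langle a,h\rangle+\langle b,q(z)\rangle/f(z).$$

*Step 1: There is a field $q_0$ with $\Lambda(h_0,q_0)<0$.* Let $|z|\le2r$ and $\mathcal N(z)\neq\emptyset$. The set

$$\{(\langle a,h_0\rangle,b):(a,b)\in\overline{\rm co}\,\mathcal N(z)\}\subset\mathbb R\times\mathbb R^m$$

is compact and convex. By (Q) it does not meet $\mathbb R_+\times\{0\}$. Strict separation gives $\beta\ge0$ and $w\in\mathbb R^m$ such that $\beta\langle a,h_0\rangle+\langle b,w\rangle<0$ on $\mathcal N(z)$. By compactness we may increase $\beta$ slightly, and then rescale to get $\beta=1$. If $\mathcal N(z)=\emptyset$, take $w=0$.

In both cases, compactness of $\mathcal N_r$ shows that the constant field $f(z)w$ makes $\Lambda(h_0,\cdot)$ negative over a neighborhood of $z$. A partition of unity combines finitely many of these constant fields into $q_0$.

*Step 2: A multiplier.* On $\Gamma_r\times C^1(\mathbb R^m;\mathbb R^m)$ consider the finite sublinear function

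$$\Theta(h,q):=\alpha\Big(\kappa_r(h)-\int_{\bar M}\operatorname{div}(\chi_rq)\,dz\Big)-\langle x^*,h\rangle.$$

If $\Lambda(h,q)<0$, then Lemma 2.5 and Propositions 3.2 and 3.4 give

$$\Delta_1(\bar x;h)\le\kappa_r(h)-\int_{\bar M}\operatorname{div}(\chi_rq)\,dz .$$

Hence $\Theta(h,q)\ge0$ by Lemma 2.2. Adding $\varepsilon(h_0,q_0)$ and letting $\varepsilon\downarrow0$ extends this to all pairs with $\Lambda(h,q)\le0$.

By (F1), there is a finite measure $\lambda\ge0$ on $\mathcal N_r$ with $\Theta+\int\Lambda\,d\lambda\ge0$ everywhere. (If $\mathcal N_r$ is empty, take $\lambda=0$.) Testing with $(0,\pm q)$ yields

$$\alpha\int_{\bar M}\operatorname{div}(\chi_rq)\,dz=\int\frac{\langle b,q(z)\rangle}{f(z)}\,d\lambda\qquad\forall q\in C^1(\mathbb R^m;\mathbb R^m). \tag{3.4}$$

Testing with $(h,0)$ yields

$$x^*-\int a\,d\lambda\in\begin{cases}D_r&\text{if }\alpha=1,\\ \Gamma_r^*&\text{if }\alpha=0.\end{cases} \tag{3.5}$$

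*Step 3: Finite perimeter.* Let $\alpha=1$. For fields $q$ supported in $\{|z|<r\}$, identity (3.4) bounds $\int_{\bar M}\operatorname{div}q\,dz$ by a constant times $\sup|q|$. Step 2 applies to every $r\ge r_0$, so $\bar M$ has locally finite perimeter.

We may now apply (F3) to the left side of (3.4). The fields $q/f$ are uniformly dense among continuous fields on $\{|z|\le 2r\}$. Thus, for every continuous field $w$,

$$\int\langle b,w(z)\rangle\,d\lambda=\int\langle\nu,w\rangle\,d\mu,\qquad \mu:=\chi_rf\,\mathcal H^{m-1}|_{\mathcal F\bar M}. \tag{3.6}$$

If $\alpha=0$, then (3.4) gives (3.6) with $\mu:=0$.

*Step 4: Splitting the multiplier.* Disintegrate $\lambda=\int\lambda_z\,d\sigma(z)$ with respect to $z$ by (F4). Let $(\bar a(z),\bar b(z))$ be the weak* barycenter of $\lambda_z$. It is weak* measurable in $z$, has norm at most one, and belongs to $\overline{\rm co}\,\mathcal N(z)$ for $\sigma$-a.e. $z$.

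Identity (3.6) says that the vector measures $\bar b\,\sigma$ and $\nu\mu$ coincide. Taking total variations gives $|\bar b|\sigma=\mu$, and then $\bar b/|\bar b|=\nu$ holds $\mu$-a.e. Consequently $\bar a(z)/|\bar b(z)|\in A(z)$ for $\mu$-a.e. $z$. The norm of this selection has $\mu$-integral at most $\sigma(\mathbb R^m)$, and

$$\int a\,d\lambda=\int\frac{\bar a}{|\bar b|}\,d\mu+\int_{\{\bar b=0\}}\bar a\,d\sigma .$$

On $\{\bar b=0\}$ we have $\bar a(z)\in A^\infty(z)\subseteq K$ almost everywhere. The last integral therefore lies in the weak* closed convex cone $K$. Together with (3.5), this proves (3.2a) and (3.2b).

*Step 5: Removing the cutoff.* In case (i), let $r\ge r_0$ be so large that $M(x)\subset\{|z|<r\}$ near $\bar x$. The zero field is then a barrier for every $h$. Thus $\Gamma_r=X$, $D_r=\{0\}$, and $\chi_r=1$ on $\bar M$.

In case (ii), apply (F2) to $\varepsilon_r\|\cdot\|$ and the indicator function of $C\cup\{0\}$. This gives $D_r\subseteq C^*+\varepsilon_r\mathbb B^*$. Let $a_r$ be the selection that represents $x^*$ in (3.2b), and let $a_0$ be a selection that defines an element of $I$. Since $A$ has convex values, $\chi_ra_r+(1-\chi_r)a_0$ also defines an element of $I$. The distance from $x^*$ to $I+K+C^*$ is thus at most

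$$\varepsilon_r+\int_{\mathcal F\bar M}(1-\chi_r)f\|a_0\|\,d\mathcal H^{m-1},$$

which tends to zero as $r\to\infty$. ∎

*Remark 3.6.* Suppose that $T$ is a compact metric space, that $g_t$ and $\nabla g_t$ are jointly continuous in $(t,x,z)$, and that the full gradients of the active constraints at $(\bar x,z)$, $z\in\bar M$, are nonzero. Then $\mathcal N(z)$ consists of these gradients, normalized. By Step 1, the inequality in (Q) means that every $z\in\bar M$ admits a vector $w$ with

$$\langle\nabla_xg_t(\bar x,z),h_0\rangle+\langle\nabla_zg_t(\bar x,z),w\rangle<0\quad\text{for all active }t.$$

Nondegeneracy with respect to $z$ is the special case $h_0=0$. At a point with one active constraint and $\nabla_zg_t\neq0$, we have $A(z)=\{\nabla_xg_t/|\nabla_zg_t|\}$, the classical integrand.

*Example 3.7.* Let $X=\mathbb R$, let $\xi$ be standard normal, and take $g(x,z)=z^4-z^2+x$ and $\bar x=0$. Then $\bar M=[-1,1]$, $A(\pm1)=\{1/2\}$, and $A^\infty(0)=\{1\}$. Condition (Q) holds with $h_0=-1$, and (3.3) gives $\partial^{\mathsf C}(-\varphi)(0)\subseteq[f(1),\infty)$. Equality holds. Indeed, the left derivative of $-\varphi$ at $0$ is $f(1)$, while its right derivative is $+\infty$ because a hole of length about $2\sqrt x$ opens at $z=0$.

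### 3.4. Concrete conditions for the qualification and the tail.

We first describe a class of systems for which nothing has to be checked.

**Corollary 3.8.** *Let $X=Y\times\mathbb R$ and $g_t((y,s),z)=\gamma_t(y,z)-s$. Assume that every point of $Y\times\mathbb R^m$ has a neighborhood on which the $\gamma_t$ share a Lipschitz constant. Then (Q), and hence the conclusions of Theorem 3.5, hold at every $\bar x$.*

*Proof.* Take $h_0=(0,1)$. All subgradients $(a,b)$ of all $g_t$ satisfy $\langle a,h_0\rangle=-1$, and they are locally bounded uniformly in $t$. By Lemma 2.4, the zero field is a barrier for $h_0$. Moreover, $\langle a,h_0\rangle$ is bounded above by a negative constant on each $\mathcal N(z)$, and hence on $\overline{\rm co}\,\mathcal N(z)$. ∎

The next result bounds the tail without convexity. For Gaussian vectors it allows velocities of exponential growth.

**Proposition 3.9.** *Let $f$ be of class $C^1$, and let $\omega\ge0$ be measurable and locally bounded with $\int\omega(f+|\nabla f|)\,dz<\infty$. Let $C$ be a convex cone and $r_1\ge1$. Suppose that each nonzero $h\in C$ admits $C^1$ fields $w_x$, for $x$ near $\bar x$, such that*

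$$|w_x|+|\operatorname{div}w_x|\le\|h\|\omega,\qquad w_x(z)\in W(x,z;h)\ \text{ for }|z|\ge r_1.$$

*Then, for $r\ge r_1$, $C\subseteq\Gamma_r$ and $\kappa_r\le\varepsilon_r\|\cdot\|$ on $C$, where $\varepsilon_r:=2\int_{|z|\ge r}\omega(f+|\nabla f|)\,dz\to0$.*

*Proof.* The fields $q_x=fw_x$ satisfy $|q_x|+|\operatorname{div}q_x|\le\|h\|\omega(f+|\nabla f|)$. This gives (B2) and (B3). Since $|\nabla\chi_r|\le2$, it also gives the bound on the cost. ∎

We turn to the setting of [5]. After a linear change of variables, $f(z)=\theta(|z|^2)$. For $v\in\mathbb S^{m-1}$, let $\rho(x,v):=\sup\{s\ge0:sv\in M(x)\}$. The proof of [5, Theorem 3.9] works with the following properties, which it draws from hypotheses 1–3 (see [5, Proposition 3.2, Remark 3.3, and the proof of Lemma 3.6]). We assume them directly.

**(R)** *The $g_t$ are $C^1$ and convex in $z$. There are $\eta>0$ and a neighborhood $U$ of $\bar x$ such that $g_t(x,0)\le-\eta$ on $U$ for all $t$, and $\rho:U\times\mathbb S^{m-1}\to(0,\infty]$ is continuous. For each $R>0$, the functions $\min\{\rho(\cdot,v),R\}$ share a Lipschitz constant on a common neighborhood of $\bar x$.*

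The cone of [5, Definition 3.7] is

$$C_l:=\{h: f(z)|z|^m\langle\nabla_xg_t(x,z),h\rangle\le l\|h\|\ \text{ for all } t\in T,\ \|x-\bar x\|\le1/l,\ |z|\ge l\}.$$

Put

$$\ell_r:=\frac l\eta\,\mathcal H^{m-1}\{v:\rho(\bar x,v)\ge r\},\qquad E_r:=\{x^*:\langle x^*,h\rangle\le\ell_r\|h\|\ \ \forall h\in C_l\}.$$

If $C_l$ is convex, then $E_r=C_l^*+\ell_r\mathbb B^*$ by (F2).

**Proposition 3.10.** *Assume (R) and $f>0$. Compute $\mathcal N$ from the single function $\tilde g(x,z):=\max\{\gamma(x,z)-1,-1/2\}$, where $\gamma(x,\cdot)$ is the gauge of $M(x)$. Then (Q) holds with $h_0=0$, and $K=\{0\}$. Moreover, $C_l\subseteq\Gamma_r$ and $D_r\subseteq E_r$ for all $r>l>0$.*

*Proof.* Shrink $U$ to an open subset of $\{\|x-\bar x\|<1/l\}$ on which $\rho\ge\delta>0$. Then $\gamma(x,\cdot)$ is $1/\delta$-Lipschitz, and $\gamma(x,z)=|z|/\rho(x,z/|z|)$ for $z\ne0$. For $|z|\le R$, replacing $\rho$ by $\min\{\rho,2R\}$ does not change $\tilde g$. Hence $\tilde g$ is Lipschitz near every $(\bar x,z)$, and Remark 2.6 applies.

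By homogeneity of the gauge, Clarke's derivative of $\tilde g$ at a zero $(x,z)$ along $(0,\pm z)$ is $\pm1$. So all subgradients there satisfy $\langle b,z\rangle=1$. It follows that $\langle b,z\rangle$ has a positive lower bound on $\overline{\rm co}\,\mathcal N(z)$, and no outcome is degenerate.

Now let $h\in C_l$ and $c>l\|h\|/\eta$. Choose a $C^1$ field with $q(z)=-cz/|z|^m$ for $|z|\ge l$. In that region it is divergence free and points inward, so (B2) and (B3) hold. At a zero $(x,z)$ of $g_t$ with $x\in U$ and $|z|>l$, convexity gives

$$\langle\nabla_zg_t,z\rangle\ge\max\{\eta,\ \delta|\nabla_zg_t|\}.$$

Therefore $\nabla_zg_t\ne0$ and

$$\langle\nabla_xg_t,h\rangle+\Big\langle\nabla_zg_t,\frac{q(z)}{f(z)}\Big\rangle\le-\frac{(c-l\|h\|/\eta)\,\delta}{f(z)|z|^m}\,|\nabla_zg_t|.$$

The margin is proportional to $|\nabla_zg_t|$, so negativity persists under small changes of the velocity, uniformly in $t$. Lemma 2.4 yields (B1). Finally, by Lemma 2.1 and polar coordinates,

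$$c_r(q)=\int_{\bar M}\langle\nabla\chi_r,q\rangle\,dz\le c\,\mathcal H^{m-1}\{v:\rho(\bar x,v)\ge r\}.$$

Letting $c\downarrow l\|h\|/\eta$ gives $\kappa_r(h)\le\ell_r\|h\|$. ∎

The growth condition of [5] thus corresponds to one particular barrier, the Newtonian field $-z/|z|^m$.

## 4. Generalized subdifferentiation: Radial formulae, sharpness, and multipliers.

### 4.1. Radial formulae for convex systems.

Theorem 3.5 differs from (1.2) in two respects: it needs $f>0$, and the limits in (2.3) are not confined to a fixed ray. For convex systems both differences can be removed. With $s_m:=\mathcal H^{m-1}(\mathbb S^{m-1})$, let

$$e_\psi(x,v):=s_m\int_0^{\rho(x,v)}\psi(sv)f(sv)s^{m-1}ds,\qquad e:=e_1,$$

so that $\varphi_\psi=\int e_\psi(\cdot,v)\,d\mu_\zeta(v)$ near $\bar x$.

**Theorem 4.1.** *Let $f(z)=\theta(|z|^2)$ with $\theta\ge0$ continuous, and assume (R). For all $r>l>0$, whether or not $C_l$ has interior points, $\partial^{\mathsf C,\infty}\varphi(\bar x)\subseteq-C_l^*$ and*

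$$\partial^{\mathsf C}\varphi(\bar x)\subseteq\int_{\{\rho(\bar x,\cdot)<2r\}}\chi_r(\rho(\bar x,v)v)\,\partial_x^{\mathsf C}e(\bar x,v)\,d\mu_\zeta(v)-E_r. \tag{4.1}$$

*Proof.* Put $\psi=1-\chi_r$, and fix $h\in C_l$ and $v\in\mathbb S^{m-1}$. Define $j_t(x)$ like $e_\psi(x,v)$, but with the radial function $\rho_t$ of the single constraint $g_t$. Then $j_t$ is continuous near $\bar x$ and takes its largest possible value where $\rho_t=\infty$. Elsewhere, the implicit function theorem gives, with $z=\rho_t(x,v)v$,

$$\langle\nabla j_t(x),h\rangle=-s_m\psi(z)\frac{f(z)|z|^m\langle\nabla_xg_t,h\rangle}{\langle\nabla_zg_t,z\rangle}\ge-\frac{s_ml}{\eta}\|h\|.$$

Integrate from the last point of $[x,x+\tau h]$ at which $\rho_t=\infty$, or from $x$ if there is none. This gives $j_t(x)-j_t(x+\tau h)\le\tau s_ml\|h\|/\eta$.

The bound passes to $e_\psi(\cdot,v)=\inf_tj_t$, which is nonnegative and vanishes where $\rho\le r$. Since $\rho$ is continuous, the sublinear function

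$$\kappa(h):=\limsup_{x\to\bar x,\ \tau\downarrow0}\tau^{-1}\big(\varphi_\psi(x)-\varphi_\psi(x+\tau h)\big)^+$$

is at most $\ell_r\|h\|$ on $C_l$.

By (R), the functions $e_{\chi_r}(\cdot,v)$ share a Lipschitz constant near $\bar x$. Thus $\Delta_1(\bar x;\cdot)\le(-\varphi_{\chi_r})^\circ(\bar x;\cdot)+\kappa$, where the first term is Clarke's directional derivative. Lemma 2.2 and (F2) give $\Sigma_0\subseteq C_l^*$ and $\Sigma_1\subseteq-\partial^{\mathsf C}\varphi_{\chi_r}(\bar x)+E_r$.

For uniformly Lipschitz integrands on a separable space, the Clarke subdifferential of the integral lies in the integral of the subdifferentials [12, Theorem 2.7.2]. By the chain rule [12, Theorem 2.3.9], $\partial_x^{\mathsf C}e_{\chi_r}(\bar x,v)$ is the integrand of (4.1) if $\rho(\bar x,v)<2r$, and it is $\{0\}$ otherwise. ∎

The singular estimate is that of (1.2), without hypothesis 4. Estimate (4.1) is not literally the first inclusion of (1.2). It uses Clarke's subdifferential of $e$, and it covers long and infinite rays by the explicit set $E_r$, a bound of the kind derived in [5, Proposition 3.8].

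### 4.2. Sharpness through approximation of sets of finite perimeter.

We now show that no regularity of $\bar M$ beyond finite perimeter can be deduced, and that (3.3) is attained however irregular $\bar M$ is. Write $P_f(E):=\int_{\mathcal FE}f\,d\mathcal H^{m-1}$.

**Theorem 4.2.** *Let $f$ be a continuous positive density, and let $E\subset\mathbb R^m$ be compact, with positive volume and finite perimeter. There is a countable family of $C^\infty$ functions on $\mathbb R^2\times\mathbb R^m$ for which $M(0)=E$, the sets $M(x)$ are uniformly bounded near $\bar x=0$, (Q) holds, and*

$$\partial^{\mathsf M}(-\varphi)(0)=-\partial^{\mathsf M}\varphi(0)=I+K=\{0\}\times(-\infty,-P_f(E)],$$

$$\partial^\infty(-\varphi)(0)=-\partial^\infty\varphi(0)=K=\{0\}\times(-\infty,0].$$

*Proof.* Let $d:=\operatorname{dist}(\cdot,E)$ and $\varepsilon_k:=4^{-k}$ for $k\ge1$. Suitable superlevel sets of mollifications of $\mathbf 1_E$ are nonempty open sets $O_k\subseteq\{d\le\varepsilon_k/2\}$ with smooth boundaries, such that $\mathbf 1_{O_k}\to\mathbf 1_E$ in $L^1$ and the perimeter measures converge weakly [19, Theorem 13.8]. Thus $P_f(O_k)\to P_f(E)>0$.

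Let $d_k$ be the signed distance to $\operatorname{bd}O_k$, negative inside, and let $(c_k)$ be a dense sequence in $(0,1]$. Set

$$u_k:=\max\big\{d-\varepsilon_k,\ c_k\min\{d_k,\varepsilon_k\}\big\}.$$

Then $u_k$ is $1$-Lipschitz and $|u_k-d|\le\varepsilon_k$. For small $|s|$ we also have $\{u_k\le s\}=\{d_k\le s/c_k\}$.

Define $\gamma(y,\cdot)$ to be $d$ for $y\le0$, to be $u_k$ for $y\in J_k:=[3\cdot2^{-k-2},2^{-k}]$, and to be $u_1$ for $y\ge1/2$. Interpolate affinely in $y$ on the gaps. The function $\gamma$ is Lipschitz, say with constant $L$. Almost everywhere it satisfies $|\nabla_z\gamma|\le1$ and $|\partial_y\gamma|\le10|y|$.

Let $\gamma_j$ be the mollification of $\gamma$ at radius $1/j$, minus $2L/j$. Then

$$\gamma-3L/j\le\gamma_j\le\gamma-L/j. \tag{4.2}$$

Take $g_j((y,s),z):=\gamma_j(y,z)-s$ for $j\ge1$. Then $M(y,s)=\{\gamma(y,\cdot)\le s\}$. These sets are uniformly bounded near the origin, $M(0)=E$, and (Q) holds by Corollary 3.8.

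If zeros of $g_{j_k}$ converge to $(0,z)$ with $z\in E$, then (4.2) forces $j_k\to\infty$. The $y$-derivatives at these zeros therefore tend to $0$. Hence $\mathcal N(z)$ lies in the closed convex cone $\{((0,-\beta),b):|b|\le\beta\}$. It follows that

$$K\subseteq\{0\}\times(-\infty,0],\qquad I+K\subseteq\{0\}\times(-\infty,-P_f(E)].$$

Conversely, let $y_k$ be the midpoint of $J_k$. Near $(y_k,0)$ we have $\varphi(y,s)=\mathbb P(d_k(\xi)\le s/c_k)$. So $\varphi$ is differentiable at $(y_k,0)$, with gradient $(0,P_f(O_k)/c_k)$, and $\varphi(y_k,0)\to\varphi(0)$.

Subsequences with $c_k\to c\in(0,1]$ show that $(0,-P_f(E)/c)$ belongs to both $\partial^{\mathsf M}(-\varphi)(0)$ and $-\partial^{\mathsf M}\varphi(0)$. Subsequences with $c_k\to0$ show that $\{0\}\times(-\infty,0]$ lies in both singular sets. The inclusions (3.3) now force all the asserted equalities. ∎

Sets of infinite perimeter also occur under (Q). Any compact set $E$ is the zero set of a smooth function $\gamma\ge0$. If $E$ has infinite perimeter, Corollary 3.8 shows that neither $s\mapsto\mathbb P(\gamma(\xi)\le s)$ nor its negative has a Clarke subgradient at $0$.

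*Example 4.3 (condition (Q) cannot be dropped).* Let $X=\mathbb R^2$, $m=1$, and $\bar x=0$. Consider the three constraints

$$g_\pm(x,z)=\pm x_2+x_1^2-(z\mp1)^4,\qquad g_0(x,z)=z^2-4.$$

Here $\bar M=[-2,2]$, $I=\{0\}$, and $A^\infty(\pm1)=\{(0,\pm1)\}$. So (Q) fails, and $I+K=\{0\}\times\mathbb R$. For small $x\neq0$, one of $g_\pm$ removes from $\bar M$ an interval of length $2(|x_2|+x_1^2)^{1/4}\ge2|x|^{1/2}$. Every vector of $\mathbb R^2$ is therefore a Fréchet subgradient of $-\varphi$ at $0$, and (3.3) is false.

### 4.3. Optimality conditions through the transport inequality.

**Theorem 4.4.** *Under the standing assumptions, let $\bar x$ be a local minimizer of a function $F$, differentiable at $\bar x$, subject to (1.1) with $p>0$. Assume that the sets $M(x)$ lie in a fixed ball for $x$ near $\bar x$. Then there are numbers $\alpha_0,\alpha\ge0$ and a finite measure $\lambda\ge0$ on $\mathcal N$, with $(\alpha_0,\lambda)\neq0$, such that for all continuous fields $w$,*

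$$\alpha_0\nabla F(\bar x)+\int a\,d\lambda=0,\qquad\int\langle b,w(z)\rangle\,d\lambda=\alpha\int_{\mathcal F\bar M}f\langle\nu,w\rangle\,d\mathcal H^{m-1}. \tag{4.3}$$

*If $\alpha>0$, then $\bar M$ has finite perimeter. If $\alpha=0$, the last term is read as zero. For systems as in Corollary 3.8, one can take $\alpha_0=1$.*

*Proof.* Choose $r$ with $M(x)\subset\{|z|<r\}$ near $\bar x$. Then $\mathcal N=\mathcal N_r$, and $\varphi=\varphi_{\chi_r}$ near $\bar x$. Consider the system

$$\langle\nabla F(\bar x),h\rangle<0,\qquad-\int_{\bar M}\operatorname{div}q\,dz<0,\qquad\Lambda(h,q)<0.$$

If it had a solution, Lemma 2.5 and Proposition 3.2 would give $\Delta_1(\bar x;h)<0$. Then $\bar x+\tau h$ would be feasible and better than $\bar x$ for small $\tau>0$.

So the range of this linear map of $(h,q)$ misses the open negative cone of $\mathbb R^2\times C(\mathcal N)$. By separation, a nonzero triple $(\alpha_0,\alpha,\lambda)\ge0$ annihilates the range. This gives the first identity in (4.3), as well as (3.4). Step 3 of the proof of Theorem 3.5 turns (3.4) into the second identity and the perimeter claim.

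If $\alpha_0=0$ and $\lambda=0$, then $\alpha>0$. Taking $q(z)=z$ in (3.4) shows that $\bar M$ is a null set, contrary to $\varphi(\bar x)\ge p>0$. Finally, in the setting of Corollary 3.8 we have $\langle a,h_0\rangle<0$ on $\mathcal N$. There $\alpha_0=0$ would force $\lambda=0$, so $\alpha_0>0$. ∎

With $F(y,s)=s$, the last assertion concerns the minimization of the $p$-quantile of the loss $\sup_t\gamma_t(y,\xi)$. It gives Karush–Kuhn–Tucker conditions for uniformly locally Lipschitz losses with locally uniformly bounded sublevel sets, with no nondegeneracy assumption.

## Concluding remarks.

For continuous positive densities, a joint qualification condition suffices to represent the subgradients of a probability function, without convexity or Lipschitz continuity. Degenerate outcomes contribute a cone, as infinity does in [5, 15]. Two questions are left open. The first is to treat densities that vanish at degenerate outcomes, where the shift of Lemma 3.1 is no longer available. The second is to reduce $K$ for particular systems by using higher-order information.

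## Appendix A. A deferred proof.

*Proof of Lemma 2.2.* Fix $\beta'>\beta$. We claim that there are no sequences $x_k\to\bar x$ and $\tau_k\downarrow0$ with

$$\liminf_k\varphi(x_k)\ge\varphi(\bar x),\qquad\varphi(x_k)-\varphi(x_k+\tau_kh)>\tau_k\beta'. \tag{A.1}$$

Indeed, $\varphi$ is u.s.c., so the first condition gives $\varphi(x_k)\to\varphi(\bar x)$. The second then contradicts $\Delta_1(\bar x;h)\le\beta$.

Let $(x_k,s_k)\to(\bar x,-\varphi(\bar x))$ in the epigraph of $-\varphi$, and let $\tau_k\downarrow0$. If $-\varphi(x_k+\tau_kh)>s_k+\tau_k\beta'$ along a subsequence, then (A.1) holds along it. Hence $(h,\beta')$ is Clarke tangent to the epigraph of $-\varphi$.

Now let $(y_k,s_k)\to(\bar x,\varphi(\bar x))$ in the epigraph of $\varphi$, and put $x_k:=y_k-\tau_kh$. If $\varphi(x_k)>s_k+\tau_k\beta'$ along a subsequence, then (A.1) holds again, because $s_k\ge\varphi(x_k+\tau_kh)$. Hence $(-h,\beta')$ is Clarke tangent to the epigraph of $\varphi$.

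If $x^*\in\Sigma_\alpha$, then $(x^*,-\alpha)$ is normal to the first epigraph or $(-x^*,-\alpha)$ is normal to the second. In either case $\langle x^*,h\rangle\le\alpha\beta'$. Let $\beta'\downarrow\beta$. ∎
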